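# Square-Root Margins in Blockchain Mining Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mining games of Kiayias, Koutsoupias, Kyropoulou and Tselekounis, honest miners abandon their branch as soon as another one is a block longer, and a large minority miner can exploit this. We ask how much more they must demand before they switch. We study rules that give up $b$ blocks only for a branch that is at least $f(b)$ blocks longer, where $f$ is nondecreasing. We call a rule *safe* if no miner with less than half of the power gains by deviating from it. As in their games, there is no network delay and ties go against the deviator; the depth of forks is unbounded.

The answer is a square-root law with sharp constants. If blocks must be released immediately, it is safe to switch at a lead $\ell\ge1$ with $\binom{\ell}{2}\ge b$, and every safe rule has $\limsup f(b)/\sqrt b\ge\sqrt2$. If blocks can be withheld, it is safe to switch when $\binom{\ell}{2}\ge 2b$, and lowering this margin at even one depth destroys safety. Safety also has an unavoidable price. Under every safe rule of this form, two equally powerful honest groups on branches of equal length $m\ge2$ need infinite expected time to agree. Our first rule attains the best possible tail for this time, of order $1/N$.

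## 1 Introduction

Bitcoin is meant to pay each miner in proportion to his computational power, provided that nobody has a majority. Its longest-chain rule does not achieve this [Eyal and Sirer, 2014]. Kiayias et al. [2016] separated two reasons for the failure. In their *immediate-release game*, a miner only chooses where to mine. In their *strategic-release game*, he also chooses when to release his blocks. The honest strategy, FRONTIER, is an equilibrium only up to a threshold on the power of a miner. Numerically, the threshold is about $0.42$ in the first game and about $0.33$ in the second.

Their analysis follows a race between a deviator's branch of length $a$ and an honest branch of length $b$. One object stays fixed throughout: the set $W$ of *winning states*, at which the honest miners give up. We let $W$ vary. How early can honest miners afford to give up, if the threshold is to be $1/2$?

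### 1.1 Switching branches in the blockchain protocol

FRONTIER gives up when $a-b\ge1$. At the other extreme, miners could refuse ever to abandon a block. Then no attack succeeds, but honest miners who are once separated by a network outage never agree again. The willingness to switch is what repairs the blockchain.

Between these extremes are the rules that switch when $a-b\ge f(b)$, for a *margin* $f$. If nobody deviates, all of them build the same single chain and pay the same rewards as FRONTIER. We look for the smallest margins that deter every minority miner, and for the shortest repair time that such margins allow.

### 1.2 Our results

For $\kappa>0$, let $f_\kappa(b)$ be the least integer $\ell\ge1$ with $\binom{\ell}{2}\ge\kappa b$. Then $f_\kappa(b)=\sqrt{2\kappa b}+O(1)$.

| blocks given up, $b$ | 0 | 1 | 2 | 3 | 4 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
| lead required by $f_1$ | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 15 |
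| lead required by $f_2$ | 1 | 3 | 4 | 4 | 5 | 6 | 7 | 21 |

All results concern nondecreasing margins in the model of Section 2. In particular, an honest block reaches all honest miners before the deviator can react to it. The deviator may use any strategy on the block tree, and we do not assume that he maintains only one branch.

- In the immediate-release game, $f_1$ is safe (Theorem 1). Every safe margin satisfies $\limsup_b f(b)/\sqrt b\ge\sqrt2$ (Corollary 1), so the constant of $f_1$ is optimal.

- In the strategic-release game, every $f\ge f_2$ is safe, even if withheld blocks are secret (Theorem 3). A safe margin that is below $f_2$ at one depth must be above $f_2$ at infinitely many depths (Theorem 4). Thus $f_2$ is a minimal safe margin, and withholding raises the optimal constant from $\sqrt2$ to $2$.

- Suppose that two honest groups start on branches of equal length $m\ge2$. Under every margin that is safe in either game, groups of equal power still disagree after $N$ blocks with probability $\Omega(1/N)$. If their powers are $(1\pm\delta)/2$, the expected time to agreement is $\Omega(\log(1/\delta))$. The margin $f_1$ attains both bounds (Theorem 2). The implied constants depend on the margin and on $m$.

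**Open problems:** We do not determine the best repair time among margins that are safe against withholding. We also leave open what happens when the deviator can deliver his blocks to only some of the honest miners, or ahead of an honest block that he has already seen.

### 1.3 Related work

Sapirshtein et al. [2016] computed near-optimal deviations from FRONTIER. Kiayias et al. [2016] proved that its threshold lies in $[0.361,0.455]$ for immediate release and is at least $0.308$ for strategic release. Sakurai et al. [2026] recently gave nearly tight bounds under general tie-breaking. Other work changes the rewards. Pass and Shi [2017] obtain an approximate equilibrium with a new block structure. Koutsoupias et al. [2019] let miners pay forward an amount that depends on the power of the deviator, and prove thresholds of $1/2$ and $0.344$ in the two games.

The idea of requiring an extra lead is not ours. Zhang and Preneel [2017] use a constant lead as a fail-safe parameter and discuss its effect on recovery from partitions. Garoffolo et al. [2018] penalize late branches by an amount that grows with the delay.

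The closest work is the *inertial mining* of Mueller-Frank et al. [2026]. They prove that for each power profile without a miner of power $1/2$ or more, a sufficiently large constant lead gives an equilibrium. They leave its size open. Their model breaks ties between simultaneously published blocks by a public coin, whereas we follow the tie-breaking of Kiayias et al., so our positive results do not contain theirs. In our model no constant lead works for all minority miners. We give explicit margins that do, together with matching lower bounds.

Our use of potentials follows Kiayias et al., and Lemma 1 is the common-prefix argument of Garay et al. [2015]. Blackwell and Freedman [1964] showed that the mean exit time of a fair random walk from $|x|\le c\sqrt t$ becomes infinite at $c=1$. Breiman [1967] found the tails of such exit times, and Theorem 2(ii) is an estimate of his type. The potential in Section 3.1 is built in the manner of Davis [1976], from a self-similar solution of the heat equation with smooth fit at a square-root boundary.

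## 2 The Mining Game with Margins

The miners have powers $p_i>0$ that sum to 1, and they grow a rooted tree of blocks in phases. In each phase every miner selects a block. Exactly one of them attaches a child to his selection; it is miner $i$ with probability $p_i$, independently of the past.

In the immediate-release game the new block becomes public at once. In the strategic-release game its owner may release it, together with its ancestors, at the end of this or any later phase. Our strategies ignore unreleased blocks of other miners, so it does not matter whether these are announced. The game is not truncated ($d=\infty$ in the notation of Kiayias et al.).

**Definition 1 (State).** Fix a block $v$, called the *tip*. The *state* of a block $y$ is the pair $(a,b)$ of distances from the last common ancestor of $y$ and $v$ to $y$ and to $v$, respectively. We write $x=a-b$ and $t=a+b$.

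**Definition 2 (MARGIN).** A *margin* is a nondecreasing function $f:\{0,1,\dots\}\to\{1,2,\dots\}$ with $f(0)=1$. Its set of *winning states* is $W=\{(a,b):a-b\ge f(b)\}$. A miner who follows MARGIN($f$) mines on his tip and releases his blocks immediately. Whenever released blocks are in winning states, he moves his tip to the deepest of them (the oldest, if there are several). The path from the root to the tip is his *adopted chain*.

FRONTIER is the case $f\equiv1$. The winning states of $f_1$ and $f_2$ are the states with $x\ge1$ and, respectively,
$$x^2\ge t\qquad\text{and}\qquad \tbinom{x+1}{2}\ge t .$$

Let Miner 1 have power $p$, and let all others follow MARGIN($f$). They share one tip, so they act as a single Miner 2 of power $q=1-p$. A block of Miner 2 becomes the tip before Miner 1 can respond. Every other move of the tip is called a *switch*. The strategy of Miner 1 may depend on the whole history and may be randomized.

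After $N$ phases, let $L_N$ be the length of the adopted chain and let $G_N$ be the number of blocks of Miner 1 on it.

**Definition 3 (Safety).** A margin is *safe* in a game if, for every $p<1/2$ and every strategy of Miner 1, almost surely $\limsup_N G_N/L_N\le p$.

If everybody complies, miner $i$ receives the share $p_i$. A safe margin therefore gives a Nash equilibrium whenever all $p_i<1/2$. In our negative results the share of Miner 1 converges almost surely to a constant above $p$, so the choice of $\limsup$ is immaterial. Safety in the strategic-release game implies safety in the immediate-release game.

The depth of the tip never decreases, and it increases with each block of Miner 2. Hence the blocks of Miner 2 have distinct depths, and $L_N$ is at least their number. The first lemma shows that it makes no difference whether we pay the adopted chain or a longest chain.

**Lemma 1.** *Let $p<1/2$. There is a constant $C$ such that, almost surely for all large $N$, every block that is at least as deep as the tip after phase $N$ has $b\le a\le C\log N$.*

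*Proof.* Let $y$ be such a block. Let $u$ be the last common ancestor of $y$ and the tip that belongs to Miner 2, or the root if there is none. Suppose that $u$ was created in phase $j$.

Every level after that of $u$, up to that of $y$, contains a descendant of $u$ owned by Miner 1. Up to the fork, this holds by the choice of $u$. From the fork to the level of the tip, there are two descendants on each level, and at most one belongs to Miner 2. Beyond the tip, Miner 2 has no blocks.

All blocks created by Miner 2 after phase $j$ lie on distinct levels in this range. So Miner 1 won at least half of the last $N-j$ phases, and $a\le N-j$. By Hoeffding's inequality and the Borel–Cantelli lemma, $N-j\le C\log N$ for all large $N$. ∎

Both positive results compare a deviation with a sequence of unfavorable bets. Let $\xi_j=1$ if Miner 1 wins phase $j$, and $\xi_j=-1$ otherwise. Let $A_N$ be the number of the first $N$ phases that he wins. Let $R_N$ be the sum of $a+b$ over all switches in these phases, where $(a,b)$ is the state of the new tip just before the switch.

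**Lemma 2.** *Let $p<1/2$. Suppose that there are stakes $w_j\ge0$, each determined before the winner of phase $j$ is drawn, such that almost surely $w_j\le2\sqrt j$ for all large $j$, and*
$$R_N\le A_N+\sum_{j\le N}w_j\xi_j\qquad\text{for all }N.\tag{1}$$
*Then almost surely $\limsup G_N/L_N\le p$.*

*Proof.* Put $Z_N=\sum_{j\le N}\min(w_j,2\sqrt j)\,\xi_j$. By convexity, $pe^{\theta}+qe^{-\theta}\le1$ for $0\le\theta\le\ln(q/p)$. With $\lambda=\ln(q/p)/(2\sqrt N)$ we get $\mathbb E e^{\lambda Z_N}\le1$. Thus $\Pr(Z_N\ge\varepsilon N)\le e^{-\lambda\varepsilon N}$, which is summable in $N$. It follows that $\sum_{j\le N}w_j\xi_j\le o(N)$ almost surely.

Let $O_N$ count the blocks of Miner 2 off the adopted chain. Blocks of Miner 1 enter that chain only in switches, and blocks of Miner 2 leave it only in switches. So $G_N+O_N\le R_N$. Since $L_N=G_N+(N-A_N)-O_N$ and $p<q$,
$$G_N-pL_N=qG_N+pO_N-p(N-A_N)\le qR_N-p(N-A_N)\le A_N-pN+o(N).$$
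Finally, $A_N/N\to p$ and $L_N\ge N-A_N$. ∎

The negative results use simple deviations. In a *race*, Miner 1 grows one branch from the current tip. Its state starts at $(0,0)$ and moves to $(a+1,b)$ with probability $p$, and to $(a,b+1)$ otherwise. At a stopping time he either *wins*, by having his branch released at a state in $W$, or *capitulates* and returns to the tip. In the immediate-release game a race must end with a win on its first visit to $W$. The *score* of a race is $b$ if he wins and $-a$ if he capitulates.

**Lemma 3.** *If a race of bounded length has positive expected score at $p=1/2$, then the margin is not safe.*

*Proof.* Let Miner 1 repeat the race. An abandoned branch is never adopted: it is either unreleased, or it is outside $W$ and its coordinate $b$ can only grow. By the law of large numbers, his share converges to
$$\frac{\mathbb E[a;\text{win}]}{\mathbb E[a;\text{win}]+\mathbb E[b;\text{capitulation}]}.$$
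At $p=1/2$ we have $\mathbb Ea=\mathbb Eb$ at the end of the race. Hence $\mathbb E[a;\text{win}]-\mathbb E[b;\text{capitulation}]$ equals the expected score, and the share exceeds $1/2$. The share is continuous in $p$, so it exceeds $p$ for all $p$ slightly below $1/2$. ∎

## 3 The Immediate-Release Game

### 3.1 MARGIN($f_1$) is a NE when all $p_i<1/2$

**Theorem 1.** *The margin $f_1$ is safe in the immediate-release game.*

We first construct a potential for a single branch, and then extend it to the whole tree. Define
$$r(z)=e^{(z^2-1)/2},\qquad k(z)=1-\int_{-1}^z r(u)\,du,\qquad F(z)=\tfrac12\big(1+(z^2-1)k(z)+z\,r(z)\big).$$
Differentiation gives $F'=zk+r$ and $F''=k$. Also $F(-1)=F'(-1)=0$ and $F(1)=1$. With $z=x/\sqrt t$, the function $U(x,t)=tF(z)$ satisfies
$$U_x=\sqrt t\,F'(z),\qquad U_{xx}=k(z),\qquad U_t=\tfrac12(1-k(z)).$$

Integrating the power series of $r$ gives $\int_0^1r<0.725$. Hence $F(0)<0.363$, $k(1)>-0.45$ and $F'(1)>0.55$. Moreover $F'(0)=e^{-1/2}>0.6$, and $F'$ is concave. These facts give:

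- On $[-1,0]$, we have $F'(z)\ge\frac{1+z}2\ge\frac{1-k(z)}2\ge0$.
- On $[0,1]$, we have $0.55\le F'\le2$ and $0\le\frac{1-k}{2}\le0.725$.
- On $[1,2/\sqrt3]$, we have $k\ge-1$ and therefore $F'>1/3$.
- On $(-\infty,1]$, we have $F\ge0$. On $[-1,1]$, we have $F(z)\le\frac12(1+z)^2$.

Call a state *open* if $x^2<t$, and *lost* if $x\le0$ and $x^2\ge t$. Every state is winning, open or lost, and all states $(0,b)$ are lost. Since $x$ and $t$ have the same parity, open states satisfy $t\ge x^2+2$. Put
$$\tilde\varphi(x,t)=U(x,t)+\tfrac18\big(1-\max(z,0)^3\big),\qquad
\varphi(a,b)=\begin{cases}t&\text{at winning states,}\\ \tilde\varphi(x,t)&\text{at open states,}\\ 0&\text{at lost states.}\end{cases}$$
The second term of $\tilde\varphi$ will absorb the error of replacing derivatives by differences. We have $\varphi\ge0$, and at open states
$$\varphi(a,b)\le\tfrac12(x+\sqrt t)^2+\tfrac18.\tag{2}$$

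**Lemma 4.** *If $(a,b)\notin W$, then $\varphi(a+1,b)+\varphi(a,b+1)\le2\varphi(a,b)+1$.*

*Proof.* Suppose first that $(a,b)$ is lost. Then so is $(a,b+1)$, and we need $\varphi(a+1,b)\le1$. For $t=0$ and $t=1$, this follows from $\varphi(1,0)=1$ and $\varphi(1,1)=2F(0)+\frac18<1$. For $t\ge2$, the state $(a+1,b)$ is lost, or else (2) bounds its potential by $\frac12(1+\sqrt3-\sqrt2)^2+\frac18<1$.

Now let $(a,b)$ be open. We claim that $\varphi\le\tilde\varphi$ at both successors. At a lost successor this holds because $F\ge0$. A winning successor has lead $\ell=x+1$ and size $t+1\ge(\ell-1)^2+3$, so its value of $z^2$ lies in $[1,4/3]$. On this range the function $(t+1)F(z)+\frac18(1-z^3)$ has derivative at least $1-\frac12$. It equals $t+1$ at $z=1$, which proves the claim.

It remains to prove the inequality for $\tilde\varphi$. Put $s=\sqrt{t+1}$ and $J(z)=\int_0^zr$. The formulas for $U_{xx}$ and $U_t$ give
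$$U(x+1,t+1)+U(x-1,t+1)-2U(x,t)=1+\varepsilon(x),$$
where
$$\varepsilon(x)=\int_0^1J\Big(\frac{x}{\sqrt{t+u}}\Big)du-\int_{-1}^1(1-|u|)\,J\Big(\frac{x+u}{s}\Big)du .$$
The function $\varepsilon$ is odd. Let $x\ge1$, so that $t\ge3$. Put $y=x/s$ and $\Delta=t^{-1/2}-s^{-1}$. Subtract $J(y)$ from each of the two integrals, and call the results $\varepsilon_1$ and $\varepsilon_2$.

By convexity, $\int_0^1(t+u)^{-1/2}du-s^{-1}$ lies between $1/(4s^3)$ and $\Delta/2$. Since $r(y)\le J'\le1$ on $[y,1]$,
$$\frac{y\,r(y)}{4s^2}\le\varepsilon_1\le\frac{x\Delta}{2}.$$
Next, $J''(z)=z\,r(z)$. So for $0\le h\le1/s$, the difference $J(y+h)+J(y-h)-2J(y)$ lies between $0$ and $h^2y\,r(y+1/s)$. Hence
$$0\le\varepsilon_2\le\frac{y\,r(y+1/s)}{12s^2}.$$
As $2x+1\le x^2+2<s^2$, we have $r(y+1/s)\le e^{1/2}r(y)$. Therefore $0\le\varepsilon(x)\le x\Delta/2$ for $x\ge1$.

If $x\le0$, it follows that $\varepsilon(x)\le0$. The second term of $\tilde\varphi$ is then at its maximum, so the inequality holds. If $x\ge1$, the second term contributes
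$$-\frac14\Big(\frac{x^3+3x}{s^3}-\frac{x^3}{t^{3/2}}\Big)\le-\frac x4\Big(\frac{2}{s^3}-\Delta\Big)\le-\frac{x\Delta}{2}.$$
The first step uses $x^2\le t$, and the second uses $s^3\Delta\le\frac{t+1}{2t}\le\frac23$. This cancels $\varepsilon(x)$. ∎

The next lemma covers the ways in which the state of an existing block can change.

**Lemma 5.**

1. *If $(a,b)\notin W$, then $0\le\varphi(a,b)-\varphi(a,b+1)\le2\sqrt{a+b+1}$.*
2. *If $a\le b$, then $\varphi(a,b)\le\varphi(a+1,b+1)$ and $\varphi(a,b)\le a$.*
3. *Let $(a,b)\in W$ and $(a',b')\notin W$, with $b'<b$. Put $x'=a'-b'$. Then $b+x'<a$ and $\varphi(b+x',a)\le\varphi(a',b')$.*

*Proof.* (1) If $(a,b)$ is lost, both potentials vanish. If it is open and $(a,b+1)$ is lost, then $x+\sqrt t\le1$, and (2) gives $\varphi(a,b)\le1$.

Otherwise the segment from $(x,t)$ to $(x-1,t+1)$ lies in the convex region $x^2<t$. Along it, $U$ decreases at the rate $U_x-U_t\le2\sqrt{t+1}$. If $x\le0$, this rate is nonnegative and the second term of $\tilde\varphi$ is constant. If $x\ge1$, the rate is at least $0.55\sqrt3-0.725>\frac18$, while the second term increases by at most $\frac18$.

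(2) The first inequality is trivial at lost states, and follows from $U_t\ge0$ at open states. The second is trivial for $a=0$. For $a\ge1$, part 1 gives $\varphi(a,b)\le\varphi(a,a)=2aF(0)+\frac18\le a$.

(3) Put $\ell=a-b$ and $t=a+b$, so that $t\le\ell^2$. We have $x'<f_1(b')\le f_1(b)\le\ell$, and thus $b+x'<a$. The state $(b+x',a)$ has lead $x'-\ell$ and size $t+x'$. If $x'\le0$, it is lost.

If $x'\ge1$, then $\ell\ge2$ and $\sqrt{t+x'}\le\ell+x'/4$. So (2) gives
$$\varphi(b+x',a)\le\tfrac{25}{32}x'^2+\tfrac18\le x'^2.$$
In this case $(a',b')$ is open, and $U_t\ge0$ gives $\varphi(a',b')\ge U(x',x'^2)=x'^2$. ∎

Define the potential of a block to be the potential of its current state.

**Lemma 6.** *No block is winning at the end of a phase. A phase contains at most one switch, and that switch is to the new block. The potential of a block never increases.*

*Proof.* We use induction on the phases. If Miner 2 wins, each old state $(a,b)$ becomes $(a,b+1)$, and Lemma 5(1) applies. If Miner 1 creates a block that is not winning, no state changes.

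Suppose that he creates a block $u$ in a winning state $(a,b)$. It is the only winning block, so it becomes the tip. Consider another block, with state $(a',b')\notin W$.

- If $b'>b$, its state becomes $(a',b'+a-b)$. Apply Lemma 5(1).
- If $b'=b$, then $a'<a$. Its state becomes $(a'-j,a-j)$, where $j$ is the number of blocks that its branch shares with that of $u$. Parts 2 and 1 of Lemma 5 give $\varphi(a'-j,a-j)\le\varphi(a',a)\le\varphi(a',b)$.
- If $b'<b$, its state becomes $(b+a'-b',a)$. Apply Lemma 5(3).

In none of these cases is the new state winning. ∎

*Proof of Theorem 1.* Call a block *fresh* if it has never been on the adopted chain. Every other block has been in a state $(0,b)$, so it has potential 0 by Lemma 6.

The fresh blocks form a forest. All blocks in one tree $K$ of this forest have the same coordinate $b$. Let $h(K)$ be the number of levels that $K$ occupies, and let $\varphi(K)$ be the potential of its deepest blocks. Define
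$$\Phi=\sum_K\big(\varphi(K)+|K|-h(K)\big)\ge0 .$$

Suppose that in phase $j$ Miner 1 selects a block $y$ in state $(a,b)$. Call $y$ *leading* if it is not fresh, or if it is a deepest block of its tree. Put $w_j=\varphi(a,b)-\varphi(a,b+1)$ if $y$ is leading, and $w_j=0$ otherwise. By Lemma 5(1), $0\le w_j\le2\sqrt j$. Also $w_j=0$ if $y$ is not fresh.

If Miner 2 wins the phase, the forest is unchanged and no potential increases. So $\Phi$ drops by at least $w_j$.

If Miner 1 wins and $y$ is leading, then before any switch $\Phi$ rises by $\varphi(a+1,b)-\varphi(a,b)$. By Lemma 4, this is at most $1+w_j$. If he wins and $y$ is not leading, then $\Phi$ rises by exactly 1, and there is no switch.

Finally, consider a switch to a block $u$ in state $(a,b)$. It is the unique deepest block of its tree $K$, which contributes $a+b+|K|-h(K)$ to $\Phi$. The $h(K)$ blocks of $K$ on the path to $u$ cease to be fresh. The rest of $K$ splits into trees $K'$ that hang directly from the new adopted chain and are shallower than $u$. By Lemma 5(2), $\varphi(K')\le h(K')$. These trees therefore contribute at most $\sum|K'|=|K|-h(K)$. By Lemma 6, no other tree increases its contribution. So the switch lowers $\Phi$ by at least $a+b$.

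Summing over the phases gives (1), and Lemma 2 completes the proof. ∎

### 3.2 Lower bound

We derive the lower bound on the margin from a lower bound on the repair time.

Consider two groups that both follow MARGIN($f$). They have powers $(1\pm\delta)/2$, and their tips end two branches of length $m$ that leave a common block. From now on both groups see all blocks. The pair of branch lengths performs a random walk from $(m,m)$, and the groups disagree as long as it stays in
$$D=\{(a,b):a,b\ge1,\ (a,b)\notin W,\ (b,a)\notin W\}.$$
Let $\tau$ be the value of $a+b$ when the walk leaves $D$.

**Theorem 2.** *Let $m\ge2$.*

*(i) If $f$ is safe in the immediate-release game, then there is $c=c(f,m)>0$ such that $\Pr(\tau>N)\ge c/N$ for $\delta=0$ and all $N\ge1$. In particular, $\mathbb E\tau=\infty$ for $\delta=0$. Moreover, $\mathbb E\tau\ge c\log(1/\delta)$ for $0<\delta\le1/2$.*

*(ii) For $f=f_1$, both bounds hold in the reverse direction with a constant $C=C(m)$ in place of $c$.*

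The idea of (i) is that a deviator with half of the power can break even by imitating an honest group, provided that disagreements end quickly. Safety then forces this imitation to be optimal, and we show that it cannot be.

*Proof of Theorem 2.* We first treat $\delta=0$.

**Part (i).** Let $\psi(a,b)$ be the supremum of the expected score, at $p=1/2$, over bounded immediate-release races continued from $(a,b)$. On $W$ we have $\psi(a,b)=b$. Off $W$,
$$\psi(a,b)\ge-a,\qquad\psi(a,b)\ge\tfrac12\big(\psi(a+1,b)+\psi(a,b+1)\big).\tag{3}$$
We call a function *superharmonic* at a state if it satisfies the second inequality there. The terms *subharmonic* and *harmonic* refer to the reverse inequality and to equality.

Lemma 3 gives $\psi(0,0)\le0$. Since $\psi(1,0)=0$ and $\psi(0,2)\ge0$, (3) gives $\psi(1,1)\le0$. Every state outside $W$ with $a,b\ge1$ can be reached from $(1,1)$ while avoiding $W$, so $\psi$ is finite at all these states.

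**Claim 1.** *If $f(1)=1$, then $\psi(2,2)<0$. In any case, $f(2)\ge2$.*

If $f(1)=1$, then $0\ge\psi(1,1)\ge\frac12+\frac14\psi(2,2)-\frac14$. This proves the first statement. If $f(2)=1$, then also $f(1)=1$, but $\psi(2,2)\ge\frac12(2-2)=0$. This is a contradiction.

By Claim 1, every state of $D$ with $a,b\ge m$ can be reached from $(m,m)$ inside $D$: follow a staircase along the diagonal, and then increase one coordinate. In particular, $\Pr(\tau>N)>0$ for all $N$.

Suppose, for a contradiction, that $\liminf_N N\Pr(\tau>N)=0$. Let $\partial D$ be the set of states outside $D$ that can be reached from $D$ in one step.

**Claim 2.** *Let $g$ be subharmonic on $D$, with $g(a,b)\le a+b$ on $D$ and $g\le0$ on $\partial D$. Then $g\le0$ on $D$.*

Only finitely many states of $D$ have $\min(a,b)<m$. So for a large $N_0$, all states of $D$ of size $N_0$ are reachable from $(m,m)$. Hence for each starting state $s\in D$ there is a constant $C_s$ with $\Pr_s(\tau>N)\le C_s\Pr(\tau>N)$ for all large $N$. Optional stopping gives $g(s)\le N\Pr_s(\tau>N)$, and the claim follows.

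**Claim 3.** *We have $f(1)\ge2$. The function $S(a,b)=\psi(a,b)+\psi(b,a)$ is nonnegative for all $a,b\ge1$ and vanishes on $D\cup\partial D$. The function $\psi$ is harmonic on $D$.*

If $(a,b)\in W$, then $S(a,b)=S(b,a)\ge b-b=0$. On $D$, the function $S$ is superharmonic and at least $-(a+b)$. Claim 2, applied to $-S$, shows that $S\ge0$.

In particular $\psi(2,2)\ge0$, so $f(1)\ge2$ by Claim 1. All of $D$ is now reachable from $(1,1)$ inside $D$. Since $S(1,1)\le0$, nonnegativity and superharmonicity force $S=0$ on $D\cup\partial D$. The two superharmonic summands of $S$ must then be harmonic on $D$. This proves Claim 3.

Now let $(a,b)\in\partial D\cap W$. By Claim 3, $\psi(b,a)=-b$. Applying (3) at $(b,a)$ and at $(b,a+1)$, and then using $S\ge0$, we get
$$\psi(b+1,a)\le-b,\qquad\psi(a,b+1)\ge b.\tag{4}$$

We apply Claim 2 to $g(a,b)=\psi(a+1,b)-\psi(a,b+1)$, and check its three hypotheses.

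- By (3) and (4), $g\le0$ at both $(a,b)$ and $(b,a)$ whenever $(a,b)\in\partial D\cap W$. These are all the states of $\partial D$.
- On $D\cup\partial D$ we have $-a\le\psi(a,b)=-\psi(b,a)\le b$. So $g(a,b)\le a+b$ on $D$.
- Let $(a,b)\in D$. Then $(a,b+1)\notin W$, so $\psi$ is superharmonic there. The state $(a+1,b)$ lies either in $D$, where $\psi$ is harmonic, or in $\partial D\cap W$, where $\psi$ is subharmonic by (4). So $g$ is subharmonic at $(a,b)$.

Thus $g\le0$ on $D$. By harmonicity, $\psi(a+1,b)-\psi(a,b)=g(a,b)/2\le0$ on $D$. Moving from $(1,1)$ to the winning state $(1+f(1),1)$, we obtain
$$1=\psi(1+f(1),1)\le\psi(1,1)\le0 .$$
This contradiction proves (i) for $\delta=0$.

**Part (ii).** Index the walk by its size $t$. The process $Y_t=t-x_t^2$ is a martingale that starts at $2m$. It is positive before $\tau$, and $-2\sqrt\tau\le Y_\tau\le0$. Its conditional variance in one step is $4x_t^2=4(t-Y_t)$.

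Put $u_N=\Pr(\tau>N)$ and $K_N=2m+2\,\mathbb E\sqrt{\min(\tau,N)}$. Optional stopping gives $\mathbb E[Y_t;\tau>t]\le K_N$ for $2m\le t\le N$. Therefore
$$4\sum_{t=2m}^{N-1}(t\,u_t-K_N)\le\mathbb E\,Y_{\min(\tau,N)}^2\le NK_N+4N .$$
Since $u_t$ is nonincreasing, this yields $u_N=O(K_N/N)$.

We now iterate. The trivial bound $K_N=O(\sqrt N)$ gives $u_N=O(N^{-1/2})$, and hence $K_N=O(\log N)$. This gives $u_N=O(\log N/N)$, and hence $K_N=O(1)$. So $u_N=O(1/N)$.

**Unequal powers.** Put $\beta=\frac12\ln\frac{1+\delta}{1-\delta}\le2\delta$. A change of measure and the symmetry of $D$ give, for $N\ge2m$,
$$\Pr\nolimits_\delta(\tau>N)=(1-\delta^2)^{N/2-m}\;\mathbb E_0\big[\cosh(\beta x_N);\tau>N\big].$$
For a safe margin, this probability is $\Omega(1/N)$ for $N\le\delta^{-2}$. For $f_1$ we have $|x_N|<\sqrt N$ on the event $\tau>N$, so it is $O\big(N^{-1}e^{2\delta\sqrt N-\delta^2N/2}\big)$. Summing over $N$ gives the two logarithmic bounds. ∎

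**Corollary 1.** *Every margin that is safe in the immediate-release game satisfies $\limsup_b f(b)/\sqrt b\ge\sqrt2$. In particular, $f_\kappa$ is not safe for $\kappa<1$.*

*Proof.* Suppose otherwise, and take $\delta=0$. Up to and including time $\tau$, we have $|x|\le f(\min(a,b))$. So $x^2\le\theta t+C$ for some constants $\theta<1$ and $C$. Optional stopping for $t-x^2$ gives $(1-\theta)\,\mathbb E\min(\tau,N)\le2m+C$ for all $N$. This contradicts Theorem 2(i). ∎

## 4 The Strategic-Release Game

### 4.1 MARGIN($f_2$) is a NE when all $p_i<1/2$

Miner 1 can now choose when to use a lead, so the margin must be larger. The potential, on the other hand, becomes much simpler.

**Theorem 3.** *Every margin $f\ge f_2$ is safe in the strategic-release game.*

*Proof.* Let $X\ge0$ be the greatest depth of any block, released or not, minus the depth of the tip. Put $\Phi=\binom{X+1}{2}$, and let $w_j$ be the value of $X$ at the start of phase $j$. By Lemma 1, almost surely $w_j=O(\log j)$.

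A block of Miner 1 raises $X$ by at most 1, so it raises $\Phi$ by at most $1+w_j$. A block of Miner 2 changes $X$ to $\max(X-1,0)$, so it lowers $\Phi$ by exactly $w_j$. A switch at a state $(a,b)$ lowers $X$ by $x=a-b\le X$. It therefore lowers $\Phi$ by
$$\binom{X+1}{2}-\binom{X-x+1}{2}\ge\binom{x+1}{2}\ge a+b .$$
Since $\Phi$ starts at 0 and is nonnegative, (1) holds. Lemma 2 completes the proof. ∎

### 4.2 Lower bound

The argument above leaves no room to spare at any depth.

**Theorem 4.** *Let $f$ be a margin with $f(b)\le f_2(b)$ for all large $b$, and with $f(b_0)<f_2(b_0)$ for some $b_0$. Then $f$ is not safe in the strategic-release game.*

It follows that every safe margin has $\limsup f(b)/\sqrt b\ge2$. Together with Theorem 3, it also follows that $f_\kappa$ is safe in this game if and only if $\kappa\ge2$.

We construct a race with positive expected score at $p=1/2$. Index it by $t$, so that $x_t$ is a simple random walk from 0. Define
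$$M=\tfrac12(x^2-t),\qquad e=\tbinom{x+1}{2}-t=\tbinom x2-2b .$$
The process $M$ is a martingale with mean 0. A win has score $M-e$, and a capitulation has score $M-\binom{x+1}{2}$. So Miner 1 loses nothing against $M$ if he capitulates at $x\in\{0,-1\}$ or wins at $e=0$. He gains at least 1 by winning at the state $s_0=(b_0+f(b_0),b_0)$, where $e\le-1$.

Choose $B>b_0$ such that $f(b)\le f_2(b)$ for $b\ge B$. Call a state *exact* if $x\ge1$, $e=0$ and $b\ge B$. Exact states are winning. For every large multiple $\ell$ of 4, there is an exact state with $x=\ell$ and $t=t_\ell=\binom{\ell+1}{2}$.

Let $\sigma$ be the first $t\ge1$ at which $x_t\le0$, or the state is $s_0$, or the state is exact. We first show that the paths which have not stopped carry a vanishing lead.

**Lemma 7.** *$\mathbb E[x_T;\sigma>T]\to0$ as $T\to\infty$.*

*Proof.* Consider the walk conditioned to stay positive. It starts at $x_1=1$ and moves from $x$ to $x\pm1$ with probability $(x\pm1)/(2x)$. The quantity in the lemma is half the probability that this chain visits neither $s_0$ nor an exact state by time $T$. So it suffices to show that the chain almost surely visits an exact state.

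By reflection, its $n$-step transition probability from $x$ to $y$ is
$$\frac yx\big(\Pr(S_n=y-x)-\Pr(S_n=y+x)\big),\tag{5}$$
where $S_n$ is a simple random walk.

Fix any starting state $(x,t)$, and let $\ell\to\infty$ through multiples of 4. Put $n=t_\ell-t\sim\ell^2/2$. By Stirling's formula, $\Pr(S_n=\ell-x)\sim c_0/\ell$, where $c_0=2\exp(-1)/\sqrt\pi$. For $y=\ell+O(1)$ of the correct parity,
$$\frac{\Pr(S_n=y+2)}{\Pr(S_n=y)}=\frac{n-y}{n+y+2}=1-\frac{4+o(1)}{\ell}.$$
So by (5), the chain visits the exact state with lead $\ell$ with probability $(4c_0+o(1))/\ell$.

Let $V_L$ count the visits to these states with $L\le\ell\le2L$. Then $\mathbb EV_L\to c_0\ln2$, whatever the starting state. For $L\le\ell<\ell'\le2L$, formula (5) bounds the probability of passing from the state with lead $\ell$ to the state with lead $\ell'$ by
$$\frac{2}{\sqrt{t_{\ell'}-t_\ell}}\le\frac{2}{\sqrt{L(\ell'-\ell)}} .$$
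These bounds sum over $\ell'$ to at most 4. Hence $\mathbb EV_L^2\le9\,\mathbb EV_L$, and $\Pr(V_L>0)\ge\mathbb EV_L/9$.

From every state, the chain therefore visits an exact state with probability at least $(c_0\ln2)/9$. By Lévy's zero–one law, it does so almost surely. ∎

*Proof of Theorem 4.* Let $\pi$ be the probability that the walk is at $s_0$ at time $\sigma$. It is positive, because of the path that first increases $a$ and then increases $b$. Choose $T$ larger than the size of $s_0$, and so large that:

- $\mathbb E[x_T;\sigma>T]<\pi/2$, which is possible by Lemma 7;
- every state with $t\ge T$, $x\ge1$ and $0\le e\le x$ has $b\ge B$, and is therefore winning.

Define a stopping time $\rho$ as follows. If $\sigma\le T$, put $\rho=\sigma$. Otherwise, let $\rho$ be the first $t\ge T$ at which $x=0$ or $0\le e\le x$. Miner 1 withholds his branch until $\rho$. He then releases it and wins if $x\ge1$, and capitulates if not. To make the race bounded, he also capitulates at a time $N>T$ if $\rho>N$.

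Optional stopping for $x$ bounds the expectation of $e$, over the wins with $\sigma>T$, by $\mathbb E[x_T;\sigma>T]$. Since $M$ has mean 0, the expected score is at least
$$\pi-\frac\pi2-\mathbb E\big[x_N^2;\rho>N\big].$$
It remains to show that the last term tends to 0 as $N\to\infty$. There are finitely many states at time $T$, so we may condition on one of them, with $\rho>T$. One step changes $e$ by $+x$ or by $-(x+1)$. Hence the walk cannot jump over the band $0\le e\le x$, and there are two cases.

*The walk starts below the band.* Then $x^2<2t$ before $\rho$, and $x^2\le3t$ at $\rho$. The martingale $H_t=x_t(3t-x_t^2)$ is thus nonnegative up to $\rho$, and $H_N\ge Nx_N$ when $\rho>N$. So
$$\mathbb E[x_N^2;\rho>N]\le\sqrt{2N}\;\mathbb E[x_N;\rho>N]\le\sqrt{2/N}\;H_T\longrightarrow0 .$$

*The walk starts above the band.* Then $M=b+e\ge b$ up to $\rho$. Since $b$ increases at mean rate $1/2$, optional stopping gives $\mathbb E[\rho-T]\le2M_T<\infty$. The stopped walk is therefore an $L^2$-bounded martingale, and its squares are uniformly integrable. As $\Pr(\rho>N)\to0$, we again get $\mathbb E[x_N^2;\rho>N]\to0$.

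For large $N$ the race has positive expected score, and Lemma 3 completes the proof. ∎
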